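\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\astat}{\alpha_{\rm stat}}
\newcommand{\acomp}{\alpha_{\rm comp}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\rk}{\operatorname{rk}}

\title{\Large\bf Recovering every community in the dynamic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a dynamic stochastic block model with $n$ nodes, $T$ snapshots and an unknown, possibly growing, number of communities. Community sizes lie between $m\gtrsim\log n$ and $M$, and at most $s$ nodes switch at each step. The connectivity matrices may vary arbitrarily in time, provided that their entries are at most $\al$ and their eigenvalues are at least a small fixed multiple of $\al$. If $1\le s\le m$ and $T\ge n/s$, we show that every community can be recovered with small relative error when $\al\gtrsim s\log n/m^2$. A multiscale spectral algorithm does so in polynomial time when, in addition, $\al\gtrsim sM/m^3$. For $n^{1/2+\delta}\le m\le n^{1-\delta}$, $M\ge20m$ and $s\gtrsim\log(nT)$, we prove that, up to constants, the first condition is necessary for all estimators and the second for low-degree polynomials. In this sense, the gap between statistical and computational limits is governed by the imbalance $M/m$, and it disappears for balanced communities even when there are polynomially many of them. We also give the corresponding bounds for other values of $s$ and $T$.

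\vspace{2mm}\noindent{\bf AMS Subject Classification}: Primary: 62H30. Secondary: 62C20, 05C80.
\end{abstract}

\section{Introduction}

Communities in a real network differ in size and exchange members over time. A small community is hard to see in a single sparse snapshot. It is also hard to see in an average of many snapshots, because its members may all be replaced in the meantime. This paper asks how small a community can be if it is still to be found, with and without a restriction on computing time.

We work with the Dynamic Stochastic Block Model (DSBM) of Pensky and Zhang \cite{PZ}. One observes $T$ independent graphs on the same $n$ nodes, with edge probabilities at most $\al$. At each time the nodes form $K$ communities with sizes between $m$ and $M$. At most $s$ nodes change their community at each step, and the changes are otherwise arbitrary. In particular, all of them may affect the same community, which is then renewed within $m/s$ steps. We measure the error in the worst community.

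Pensky and Zhang apply the spectral method of \cite{LR} to a kernel average of the snapshots. They assume smooth, positive definite connectivity matrices and $\al\gtrsim\log n/n$. Unless their single-snapshot bound already suffices, their bound on the worst-community error tends to zero only if
\begin{equation}\label{PZcond}
\al\gg K^2nMs/m^4 .
\end{equation}
Keriven and Vaiter \cite{KV} relaxed the sparsity requirement and obtained a bound of a similar form. Lin and Lei \cite{LL} removed smoothness and positive definiteness for a fixed number of balanced communities with independent random switching. Ghasemian et al.\ \cite{Gh} predicted the threshold for better-than-chance clustering under Markov switching. None of these works determines which community sizes can be recovered.

The static problem is better understood. For many communities of size $m$, exhaustive search succeeds when $\al\gtrsim\log n/m$, while convex relaxation also needs $\al\gtrsim n/m^2$; see Chen and Xu \cite{CX}. The latter condition is the Kesten--Stigum bound. For $m\ge n^{1/2+\delta}$ it is necessary for low-degree polynomials, by Chin, Mossel, Sohn and Wein \cite{CMSW}, who sharpened a result of Luo and Gao \cite{LG}. Thus a static network has a computational gap of order $K/\log n$.

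We show that a dynamic network behaves differently. We keep the lower bound on the eigenvalues from \cite{PZ} and make no smoothness assumption. The answer is simplest when $1\le s\le m$ and $T\ge n/s$. If $m\gtrsim\log n$, every community can be recovered with small relative error
\begin{equation}\label{summary}
\begin{aligned}
&\text{by exhaustive search, when}&&\al\gtrsim\frac{s}{m^2}\,\log n,\\
&\text{in polynomial time, when}&&\al\gtrsim\frac{s}{m^2}\Big(\log n+\frac Mm\Big).
\end{aligned}
\end{equation}
Suppose also that $n^{1/2+\delta}\le m\le n^{1-\delta}$, $M\ge20m$, $s\gtrsim\log(nT)$, and that the eigenvalue constant in Assumption A1 below is at most $1/12$. Then both conditions are optimal up to constants, the first among all estimators and the second among polynomials of degree up to a power of $n$.

Two cases illustrate \eqref{summary}. For $K$ balanced communities, \eqref{PZcond} tolerates $s\ll\al n^2/K^5$ switches. Our polynomial-time algorithm tolerates $s\ll\al n^2/(K^2\log n)$, which is the statistical limit. Now let one community have size of order $n$, and let $n\al$ and $s$ be polylogarithmic. Up to logarithms, \eqref{PZcond} then requires $m\gg n^{3/4}$, the polynomial-time condition is $m\gg n^{2/3}$, and the statistical one is $m\gg n^{1/2}$.

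The algorithm uses a sequence of windows in place of a single bandwidth. A window of length $r$ may destroy some communities, but these contain only $O(rs)$ nodes in total. The surviving communities serve as landmarks. They reduce the problem on the next, shorter window to subproblems with $O(M+rs)$ nodes. Thus the dimension shrinks together with the window, until the window is short enough for every community to survive.

Several ingredients come from the static theory. Projecting independent columns on an estimated eigenspace is due to McSherry \cite{McS} and Vu \cite{Vu}. Shrinking a problem by first finding its easy communities appears in \cite{ACX,MPZ}, and our anchors resemble the plural sets of \cite{MPZ}. Refinement with held-out nodes is used in \cite{GMZZ}. The low-degree bound adapts the cumulant method of Schramm and Wein \cite{SW} and the duality argument of \cite{SoW,CMSW}. The contributions here are the recursion over time scales, the thresholds it attains, and the matching bound for a community that moves perpetually inside a larger one.

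Section~\ref{sec:not} specifies the model. Section~\ref{sec:dict} reduces clustering to finding a suitable list of node sets, and Section~\ref{sec:constr} constructs such lists. Upper and lower bounds for general $s$ and $T$ are stated in Sections~\ref{sec:err} and~\ref{sec:low}. Section~\ref{sec:disc} is a discussion. The proofs are collected in the Appendix.

\section{Notations and assumptions}\label{sec:not}

We write $[n]=\{1,\dots,n\}$, and use $\vee$, $\wedge$ and $\triangle$ for maximum, minimum and symmetric difference. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\one_I$ for the indicator vector of a set $I$, and $X_{I,J}$ for a submatrix. Throughout, $n\ge2$.

At time $u\in[T]$, node $i$ has a label $z_u(i)\in[K]$. Let $G_{u,k}=\{i:z_u(i)=k\}$, and let $\Theta_u\in\{0,1\}^{n\times K}$ be the membership matrix. We observe symmetric matrices $A_u$ with zero diagonal and independent entries
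\[
A_u(i,j)\sim{\rm Bernoulli}\big(\al H_u(z_u(i),z_u(j))\big),\qquad i<j,\quad u\in[T],
\]
where $0<\al\le1$. Fix a constant $\gamma\in(0,1)$ and integers $0\le s\le n$ and $1\le m\le M\le n$.

\medskip
\noindent{\bf (A1).} Each $H_u$ is symmetric, has entries in $[0,1]$, and satisfies $\lambda_{\min}(H_u)\ge\gamma$.

\smallskip
\noindent{\bf (A2).} $|\{i:z_u(i)\ne z_{u+1}(i)\}|\le s$ for all $u<T$.

\smallskip
\noindent{\bf (A3).} $m\le|G_{u,k}|\le M$ for all $u$ and $k$.
\medskip

Unlike \cite{PZ}, we do not bound $\lambda_{\max}(H_u)$. Hence the planted partition model with growing $K$ is included. The error of a partition $\widehat G_1,\dots,\widehat G_{\widehat K}$ at time $t$ is
\begin{equation}\label{loss}
R_t=1\wedge\min_{\pi}\max_{k\in[K]}\frac{|\widehat G_{\pi(k)}\triangle G_{t,k}|}{|G_{t,k}|},
\end{equation}
where $\pi$ runs over permutations. We set $R_t=1$ if $\widehat K\ne K$. This loss counts both missed and wrongly included nodes. Both errors at time $t$ considered in \cite{PZ} are at most $2R_t$.

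Define the \emph{lifetime} $\ell=T\wedge(1\vee m/s)$, with $\ell=T$ if $s=0$, and the two thresholds
\begin{equation}\label{thresholds}
\astat=\frac{\log n}{m\ell},\qquad
\acomp=\astat+\frac1\ell\Big(\frac{M+s}{m^2}\wedge\log n\Big)+\frac1T\Big(\frac n{m^2}\wedge\log n\Big).
\end{equation}
If $1\le s\le m$ and $T\ge n/s$, then $\astat=s\log n/m^2$ and $\acomp\le\astat+3sM/m^3$. This gives the expressions in \eqref{summary}.

\section{Clustering with a dictionary and its error}\label{sec:dict}

Fix $\tau>0$ and a time $t$. Reversing time if necessary, assume $t\le(T+1)/2$. Put
\[
\eps=\gamma/25,\qquad b=\lceil m/20\rceil,\qquad L=C_0\log n .
\]
The constants $C_0$, $C_1$ and $C$ depend only on $\gamma$ and $\tau$. They are chosen sufficiently large, in this order. In Sections~\ref{sec:dict} and~\ref{sec:constr} we assume A1--A3 and
\begin{equation}\label{standing}
m\ge C\log n,\qquad \al\ge C\astat .
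\end{equation}

For $r\in\{1,2,4,\dots\}$ consider the disjoint windows $W_r=\{t+r-1,\dots,t+2r-2\}$ and set
\[
Y_r=\frac1{\al r}\sum_{u\in W_r}A_u .
\]
Let $r_0$ be the smallest power of two with $\al r_0m\ge L$. Let $r_1$ be the minimum of two numbers: the smallest power of two that is at least $L/\al$, and the largest power of two that is at most $(T+3)/4$. Then $W_r\subset[T]$ for $r\le r_1$.

Let $U_r$ be the set of nodes whose label is not constant on $\{t,\dots,t+2r-2\}$. We have
\[
U_r\subset U_{2r},\qquad |U_r|\le2(r-1)s .
\]
If $r_0>1$, then $r_0<2L/(\al m)\le2C_0\ell/C$, which forces $1<\ell\le m/s$. Consequently, in all cases,
\begin{equation}\label{r0}
r_0\le r_1\le 2mr_0,\qquad |U_{r_0}|\le2(r_0-1)s\le4C_0m/C .
\end{equation}
From now on $r$ is a power of two in $[r_0,r_1]$. There are at most $n$ such values.

The \emph{core} of community $k$ is $G_k^r=G_{t,k}\setminus U_r$. Call $k$ \emph{$r$-steady} if $|G_k^r|\ge|G_{t,k}|/2$. A set $S$ is an \emph{$r$-anchor} for $k$ if
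\[
|S|\ge b\quad\text{and}\quad|S\setminus G_k^r|\le\eps|S| .
\]
An anchor remains an anchor when $r$ decreases.

We compare nodes through their connections to the sets in a list $\calL$. Define
\[
y_r(i,S)=\frac1{|S|}\sum_{j\in S}Y_r(i,j),\qquad d_{r,\calL}(i,j)=\max_{S\in\calL}|y_r(i,S)-y_r(j,S)| .
\]
This is a pseudometric, taken to be zero for the empty list. Two nodes of the same core have equal expected connections to every set that contains neither of them. Therefore we need not know which sets of the list are anchors.

To obtain independence, give each node one of six colors, independently and uniformly. The coloring is \emph{good} if, for every $r$ and every $r$-steady $k$, each color covers at least a tenth of $G_k^r$, and hence at least $b$ of its nodes. By Hoeffding's inequality this fails with probability at most $6n^2e^{-m/225}\le n^{-\tau-1}$.

A \emph{dictionary} for a choice of four colors is a list of at most $n^2$ sets. Each set consists of at least $b$ nodes of these colors, and the list is computed from the edges among nodes of these colors only. The dictionary is \emph{complete} if it contains an $r_0$-anchor for every community.

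\begin{algo}[Clustering from dictionaries]\label{alg1}\leavevmode
\begin{enumerate}
\item Color the nodes and build a dictionary for each of the $15$ choices of four colors.
\item For each pair $i\ne j$, take the first dictionary $\calL$ whose four colors exclude those of $i$ and $j$. Write $i\sim j$ if $d_{r_0,\calL}(i,j)\le2\eps$. Let $\calN_i=\{i\}\cup\{j:j\sim i\}$.
\item Call $i$ \emph{central} if $|\calN_i\triangle\calN_j|\le m/10$ for at least $m/2$ nodes $j$.
\item Join central nodes $i,j$ whenever $|\calN_i\triangle\calN_j|\le m$. Output the connected components, assigning the remaining nodes to them arbitrarily.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:final}
Outside an event of probability $n^{-\tau-1}$, the following holds. If all $15$ dictionaries are complete, then Algorithm~\ref{alg1} returns $K$ classes and classifies every node outside $U_{r_0}$ correctly.
\end{lemma}

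\section{Construction of the dictionary}\label{sec:constr}

Let $V_1,\dots,V_4$ be the node sets of the four chosen colors.

\subsection{Exhaustive search}\label{sec:exh}

Put $a=\lfloor\eps b/2\rfloor$. For disjoint $I,J\subset V_1$ of size $a$, let $x_{IJ}=(\one_I-\one_J)/a$. Call a partition of $V_1$ \emph{admissible} if each class has at least $b$ nodes and
\[
x_{IJ}^\top Y_{r_0}x_{IJ}\le\gamma/2\quad\text{whenever }|I\cap S|=|J\cap S|\text{ for every class }S.
\]
The dictionary consists of the classes of an admissible partition. It is empty if there is no such partition.

\begin{lemma}\label{lem:exh}
For a good coloring, this dictionary is complete with probability at least $1-n^{-\tau-2}$.
\end{lemma}

\subsection{Multiscale spectral construction}

\begin{algo}[Multiscale dictionary]\label{alg2}
Start with $\calL=\emptyset$. For $r=r_1,r_1/2,\dots,r_0$, perform the following round.
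\begin{enumerate}
\item For each $i\in V_2$ form the \emph{cell} $F_i=\{j\in V_2:d_{r,\calL}(i,j)\le10\eps\}$.
\item Start a new list $\calT$. For each cell $F$ with $|F|\ge b$, let $\Pi_F$ be the projector on the eigenvectors of $(Y_r)_{F,F}$ with eigenvalues above $\eps b$. Put $v_j=\Pi_F(Y_r)_{F,j}$ for $j\in V_3$. For each ordered pair $j,j'\in V_3$, add to $\calT$ a set of $b$ nodes of $F$ at which $v_j-v_{j'}$ is largest.
\item If $\al r\ge L$, also add all singletons of $V_2$ to $\calT$.
\item For each $i\in V_4$ form the \emph{ball} $B_i=\{j\in V_4:d_{r,\calL\cup\calT}(i,j)\le2\eps\}$. Replace $\calL$ by the list of balls with at least $b$ nodes, and add these balls to the dictionary. Exchange the names of $V_1$ and $V_4$.
\end{enumerate}
\end{algo}

Each round involves at most $n$ eigendecompositions and $O(n^3)$ sets, so the running time is polynomial in $n$ and $T$. The next lemma is the main step. It shows that the number of unresolved nodes after a round is controlled by the number of switches alone, so errors do not accumulate.

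\begin{lemma}\label{lem:round}
Fix a good coloring and the list $\calL$ entering round $r$. Let $w$ be the total size of the communities $G_{t,k}$ that have no $r$-anchor in $\calL$, and put $N=n\wedge(M+|U_r|+w)$. Suppose that
\begin{equation}\label{roundcond}
\al r\ge L\qquad\text{or}\qquad\al rm^2\ge C_1N .
\end{equation}
Then, with probability at least $1-n^{-\tau-3}$, the communities that have no $r$-anchor in the new list have total size at most $42|U_r|/\eps$.
\end{lemma}

\begin{lemma}\label{lem:multi}
If $\al\ge C\acomp$ and the coloring is good, then the dictionary of Algorithm~\ref{alg2} is complete with probability at least $1-n^{-\tau-2}$.
\end{lemma}

\section{The clustering error}\label{sec:err}

\begin{theorem}\label{th:upper}
For every $\gamma\in(0,1)$ and $\tau>0$ there are constants $C_0$ and $C$ with the following property. Let A1--A3 hold with $m\ge C\log n$. Run Algorithm~\ref{alg1} in one of two settings:
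\begin{itemize}
\item[(a)] $\al\ge C\astat$, and the dictionaries are found by exhaustive search;
\item[(b)] $\al\ge C\acomp$, and the dictionaries are found by Algorithm~\ref{alg2}, in polynomial time.
\end{itemize}
Then, for each $t$, with probability at least $1-n^{-\tau}$, we have $\widehat K=K$ and
\begin{equation}\label{rate}
R_t\le4C_0\,\frac{s\log n}{\al m^2}\;\mathbb I(\al m<C_0\log n)\le4C_0\,\frac{\astat}{\al}.
\end{equation}
\end{theorem}

\begin{remark}[Adaptivity]
The procedures use $\al$, $\gamma$ and the lower bound $m$. They do not use $K$, $s$, $M$ or the matrices $H_u$. The proof needs A3 only at time $t$. All windows lie on one side of $t$, so the procedures can be run online, with $T$ replaced by $t$ in \eqref{thresholds}. If $T\le n^{\tau_1}$, the offline bound holds for all $t$ at once with probability at least $1-n^{\tau_1-\tau}$.
\end{remark}

\begin{remark}[Balanced communities]
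If $M\lesssim m\log n$, $1\le s\le m$ and $T\ge n/s$, then $\acomp\asymp\astat$. In this case parts (a) and (b) require the same condition up to a constant, whatever the number of communities.
\end{remark}

\section{Lower bounds}\label{sec:low}

\subsection{Arbitrary estimators}

Let $R^*=\inf\sup\EE R_t$, where the infimum is over all estimators and the supremum is over all $K$ and all models satisfying A1--A3.

\begin{theorem}\label{th:stat}
Let $20m\le M\le n$ and $\gamma\le1/12$. Put $\Lambda=\log(n/m)$ and $c=2^{-10}$.
\begin{itemize}
\item[(a)] If $\al m\ell\le c\Lambda$, then $R^*\ge1/8$.
\item[(b)] If $\al m\le c\Lambda$, then $R^*\ge c\,\big(1\wedge s\Lambda/(\al m^2)\big)$.
\end{itemize}
\end{theorem}

For $m\le n^{1-\delta}$, part (a) shows that $\astat$ has the right order. Part (b) then shows that \eqref{rate} is the minimax rate when $s\ge1$ and $\al m\le c\Lambda$.

\subsection{Low-degree polynomials}

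Lower bounds for low-degree polynomials are a standard form of evidence for computational hardness \cite{SW,CMSW}. They concern random memberships. In our constructions a fixed set $V_0$ of \emph{hidden} nodes receives random labels from a set of $K_0\ge2$ hidden classes. All other nodes stay in fixed classes.

For a statistic $f$, a time $t$ and distinct $i,j\in V_0$, put $f_{kl}=\EE[f\mid z_t(i)=k,z_t(j)=l]$. Define the advantage
\[
\Adv(f)=\frac1{K_0}\sum_kf_{kk}-\frac1{K_0(K_0-1)}\sum_{k\ne l}f_{kl},
\]
where the sums run over the hidden classes. It measures how well $f$ tells whether $i$ and $j$ belong together.

Accurate clustering implies an advantage close to one. Indeed, let $f\in\{0,1\}$ indicate that an estimator puts $i$ and $j$ in the same class. It errs on at most $2R_t|G_{t,k}||G_{t,l}|$ pairs in $G_{t,k}\times G_{t,l}$. In our constructions the hidden class sizes are binomial with means at least $2m$. By the Cauchy--Schwarz inequality, the average of $\Adv(f)$ over pairs is therefore $1-O(\sqrt{\EE R_t})$, while $\EE f^2\le1$.

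\begin{theorem}\label{th:low}
There is an absolute constant $C_2$ such that, for each $\eta\in(0,1)$, the following holds with some $c=c(\eta)>0$. Let $20m\le M\le n$, $\gamma\le1/12$, $m\ge C_2\log(nT)$ and $D\ge1$. Assume one of the conditions
\begin{align*}
\text{\rm(a)}\quad&\al\le\frac cT\Big(\frac n{m^2}\wedge D^{-8}\Big);\\
\text{\rm(b)}\quad&\al\le\frac c\ell\Big(\frac{M+s}{m^2}\wedge D^{-8}\Big)\quad\text{and}\quad s\ge C_2\log(nT).
\end{align*}
Then there are a matrix $H_u\equiv H$ satisfying A1, and random memberships satisfying A2 and A3 with probability at least $1-1/n$, such that
\[
|\Adv(f)|\le\eta\sqrt{\EE f^2}
\]
for every $t$, every pair of hidden nodes, and every polynomial $f$ of degree at most $D$ in the entries of $A_1,\dots,A_T$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\delta,\eta\in(0,1)$. Let $n^{1/2+\delta}\le m\le n^{1-\delta}$, $20m\le M\le n$, $\gamma\le1/12$ and $s\wedge m\ge C_2\log(nT)$. There is $c=c(\delta,\eta)>0$ such that the following holds for all large $n$.
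\begin{itemize}
\item[(a)] If $\al\ge C\astat$, the bound \eqref{rate} is attainable. If $\al\le c\astat$, then $R^*\ge1/8$.
\item[(b)] If $\al\ge C\acomp$, the bound \eqref{rate} is attainable in polynomial time. If $\al\le c\acomp$, then either $R^*\ge1/8$ or the conclusion of Theorem~\ref{th:low} holds with $D=n^{\delta/4}/2$.
\end{itemize}
\end{corollary}

Without the restriction $n^{1/2+\delta}\le m\le n^{1-\delta}$, the same comparison of the theorems leaves a factor of at most $D^8\log n$ between the upper and lower bounds.

\begin{remark}[The value of distant snapshots]
The exhaustive estimator uses only $r_0\le\ell$ snapshots. In contrast, apply Theorem~\ref{th:low}(a) with $T$ equal to the number of snapshots used. In the range of Corollary~\ref{cor}, it shows that a low-degree method needs of order $n/(\al m^2)$ snapshots. For balanced communities with $s\le m$, $T\ge n/s$ and $\al\asymp\astat$, this is about $K/\log n$ lifetimes. Such a method must therefore use times at which some communities may have entirely different members.
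\end{remark}

\section{Discussion}\label{sec:disc}

The three terms of $\acomp$ have separate origins. The first is the information needed to see a community during its lifetime. The second is the cost of finding it inside a large community, or among nodes that have just moved. The third is the cost of starting the recursion, and it vanishes as the observation period grows. Smoothness of the connection probabilities does not affect these thresholds: the upper bounds allow arbitrary variation in time, and the lower bounds use constant matrices.

Some limitations should be noted. Theorem~\ref{th:low} concerns polynomials and does not rule out all polynomial-time algorithms. Theorem~\ref{th:stat} is proved for the two-sided loss \eqref{loss}. The construction behind the term $sM/m^3$ has bounded $\lambda_{\max}(H)$, as in \cite{PZ}, but in the other constructions $\lambda_{\max}(H)$ grows with the number of classes. Finally, both dictionaries rely on positive definiteness. We do not know the thresholds for indefinite connectivity matrices.

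\section{Appendix}

\subsection{Preliminary facts}

For a given $r$, define
\[
\bar H=\frac1r\sum_{u\in W_r}H_u,\qquad Q=\frac1r\sum_{u\in W_r}\Theta_uH_u\Theta_u^\top,\qquad\mu_k(j)=\frac1r\sum_{u\in W_r}H_u(k,z_u(j)).
\]
The matrix $Q$ is positive semidefinite, has entries in $[0,1]$, and equals $\EE Y_r$ off the diagonal. Its $i$th column is $\mu_k$ for every $i\in G_k^r$. Also, $\mu_k(j)=\bar H(k,l)$ for $j\in G_l^r$. Let $\mu_k(S)$ be the average of $\mu_k$ over $S$, and put
\[
\Delta_\calL(k,l)=\max_{S\in\calL}|\mu_k(S)-\mu_l(S)| .
\]

For $k\ne l$, Assumption A1 gives $\bar H(k,k)+\bar H(l,l)-2\bar H(k,l)\ge2\gamma$. Hence, after exchanging $k$ and $l$ if necessary,
\begin{equation}\label{sep}
\mu_k(j)-\mu_l(j)\ge\gamma\quad\text{for all }j\in G_k^r .
\end{equation}
Since $\mu_k-\mu_l\ge-1$ everywhere, it follows that
\begin{equation}\label{anchorsep}
\Delta_\calL(k,l)\ge\gamma-2\eps=23\eps\quad\text{if $\calL$ contains $r$-anchors for both $k$ and $l$.}
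\end{equation}

Let $S$ be a fixed set with $\al r|S|\ge L/20$. This includes all sets of size at least $b$, and singletons when $\al r\ge L$. For $i\in G_k^r\setminus S$, Bernstein's inequality gives
\begin{equation}\label{accurate}
\Pr\{|y_r(i,S)-\mu_k(S)|>\eps\}\le2\exp(-\eps^2\al r|S|/3)\le n^{-\tau-10}.
\end{equation}
Call the pair $(i,S)$ \emph{accurate} if this deviation does not occur. If $i\in G_k^r$ and $j\in G_l^r$ are accurate for all sets in $\calL$, then
\begin{equation}\label{dD}
|d_{r,\calL}(i,j)-\Delta_\calL(k,l)|\le2\eps .
\end{equation}

We also need a spectral norm bound, which is proved in Section~\ref{sec:supp}.

\begin{lemma}\label{lem:norm}
Let $F$ be a fixed set of at most $N$ nodes, where $\log n\le N\le n$. There is $C'=C'(\tau)$ such that, with probability at least $1-n^{-\tau-10}$,
\[
\Big\|\sum_{u\in W_r}(A_u-\EE A_u)_{F,F}\Big\|\le C'\big(\sqrt{N\al r}+\log n\big).
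\]
\end{lemma}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Lemma~\ref{lem:final}]
Take $r=r_0$ and $U=U_{r_0}$. By \eqref{r0}, $|U|\le m/10$. Given the coloring, each dictionary is independent of the edges at nodes of the other two colors. By \eqref{accurate} and a union bound over at most $15n^3$ pairs, all pairs $(i,S)$ with $i\notin U$ used in Step 2 are accurate, except with probability $n^{-\tau-1}$.

Suppose this holds and the dictionaries are complete. By \eqref{anchorsep} and \eqref{dD}, two nodes outside $U$ are at distance at most $2\eps$ if they share a community, and at least $21\eps$ otherwise. Thus $\calN_i\setminus U=G_k^r$ for $i\in G_k^r$. In particular, every node outside $U$ is central.

Let $i$ be any central node. One of the nodes $j$ in Step 3 lies outside $U$. Therefore $|\calN_i\triangle G_{t,k}|\le m/5$ for some $k=k(i)$. This $k$ is unique, and it is the true label if $i\notin U$. For central $i$ and $j$, the quantity $|\calN_i\triangle\calN_j|$ is at most $2m/5$ if $k(i)=k(j)$, and at least $8m/5$ otherwise. The components in Step 4 are thus the $K$ level sets of $k(\cdot)$.
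\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exh}]
Take $r=r_0$ and $Q^\circ=\Theta_t\bar H\Theta_t^\top$. By \eqref{standing} and \eqref{r0}, we have $a\ge\eps m/80$ and $(2+4|U_r|)/a<\gamma/4$. The matrices $\EE Y_r$ and $Q^\circ$ differ only on the diagonal and in the rows and columns of $U_r$. Hence every $x=x_{IJ}$ satisfies
\[
|x^\top(\EE Y_r-Q^\circ)x|\le(2+4|U_r|)/a<\gamma/4 .
\]
The variable $x^\top Y_rx$ is $2/(\al ra^2)$ times a signed sum of at most $2a^2r$ independent Bernoulli variables. By Bernstein's inequality, it deviates from its mean by more than $\gamma/4$ with probability at most $2\exp(-\gamma^2\al ra^2/300)$. There are at most $n^{2a}$ pairs $(I,J)$, and $\al ra\ge\eps L/80$. So, with probability at least $1-n^{-\tau-2}$,
\begin{equation}\label{unif}
|x_{IJ}^\top(Y_r-Q^\circ)x_{IJ}|<\gamma/2\quad\text{for all }I,J.
\end{equation}
All communities are $r_0$-steady. Under \eqref{unif}, the true partition of $V_1$ is therefore admissible.

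Now take any admissible partition and let $G=G_{t,k}\cap V_1$. We claim that
\begin{equation}\label{twins}
\sum_S\big(|S\cap G|\wedge|S\setminus G|\big)<a,
\end{equation}
where $S$ runs over its classes. Otherwise we can choose $I\subset G$ and $J\subset V_1\setminus G$ of size $a$ with $|I\cap S|=|J\cap S|$ for all $S$. The $k$th coordinate of $\Theta_t^\top x_{IJ}$ is then $1$, so $x_{IJ}^\top Q^\circ x_{IJ}\ge\gamma$. Together with \eqref{unif}, this contradicts admissibility.

Since $\sum_S|S\cap G|\ge b\ge a$, inequality \eqref{twins} implies that some class has $|S\setminus G|<|S\cap G|$, and hence $|S\setminus G|<a$. For this class, $|S\setminus G_k^r|\le a+|U_r|\le2a\le\eps|S|$. It is an anchor for $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The list $\calL$ consists of at most $n$ subsets of $V_1$ and is independent of the snapshots in $W_r$. The list $\calT$ consists of at most $n^3+n$ subsets of $V_2$. Given $\calL$, it does not depend on the edges at $V_4$. By \eqref{accurate}, except with probability $3n^{-\tau-6}$, all nodes of $V_2\setminus U_r$ are accurate for $\calL$, and all nodes of $V_4\setminus U_r$ are accurate for $\calL\cup\calT$.

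\smallskip\noindent\emph{Step 1: the cells are small.}
If a cell meets the cores of $k$ and $l$, then $\Delta_\calL(k,l)\le22\eps$ by the triangle inequality and \eqref{dD}. By \eqref{anchorsep}, a cell meets the core of at most one community that has an anchor in $\calL$. Its other nodes lie in $U_r$ or in communities without anchors. Thus every cell has at most $N$ nodes.

\smallskip\noindent\emph{Step 2: steady communities are separated.}
We show that
\begin{equation}\label{allsep}
\Delta_{\calL\cup\calT}(k,l)>8\eps\quad\text{for all distinct $r$-steady }k,l .
\end{equation}
If $\al r\ge L$, this follows from \eqref{sep}, because $\calT$ contains the singletons of $V_2$. So assume $\al rm^2\ge C_1N$.

Condition on the edges between $V_1$ and $V_2$, which determine the cells. Note that $N\ge m\ge\log n$. By Lemma~\ref{lem:norm}, except with probability $n^{-\tau-9}$, every cell $F$ of size at most $N$ satisfies
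\begin{equation}\label{cellnorm}
\|(Y_r-Q)_{F,F}\|\le C'\Big(\sqrt{\frac N{\al r}}+\frac{\log n}{\al r}\Big)+1\le C'\Big(\frac m{\sqrt{C_1}}+\frac m{C_0}\Big)+1\le\frac{\eps b}2 .
\end{equation}
The matrix $Q_{F,F}$ is positive semidefinite with trace at most $N$. By Weyl's inequality, $\operatorname{rank}\Pi_F\le2N/(\eps b)$, and all eigenvalues of $(Y_r)_{F,F}$ are at least $-\eps b/2$. It follows that $\|(I-\Pi_F)(Y_r)_{F,F}\|\le\eps b$ and
\[
\|(I-\Pi_F)Q_{F,F}\|\le\tfrac32\eps b .
\]

Let $k$ be steady with $G_k^r\cap V_2\subset F$, and restrict $\mu_k$ to $F$. This vector occurs at least $b$ times among the columns of $Q_{F,F}$. Therefore
\[
\|(I-\Pi_F)\mu_k\|\le\tfrac32\eps\sqrt b .
\]
Condition also on the edges inside $V_2$. The columns $(Y_r)_{F,j}$ with $j\in G_k^r\cap V_3$ are independent and have mean $\mu_k$. Their entries are independent with variances at most $1/(\al r)$. Hence, for $C_1\ge6400/\eps^3$,
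\[
\EE\|v_j-\Pi_F\mu_k\|^2\le\frac{2N}{\eps b\,\al r}\le\frac{\eps^2b}8 .
\]
By Markov's inequality, each such $j$ satisfies
\begin{equation}\label{goodcol}
\|v_j-\mu_k\|\le2\eps\sqrt b
\end{equation}
with probability at least $1/2$. There are at least $b$ of them. So, except with probability $n^22^{-b}$, a node $j$ satisfying \eqref{goodcol} exists for every such pair $(F,k)$.

Now take distinct steady $k,l$, ordered as in \eqref{sep}. If $\Delta_\calL(k,l)>8\eps$, there is nothing to prove. Otherwise, by \eqref{dD}, the cell $F$ of any node in $G_k^r\cap V_2$ contains $(G_k^r\cup G_l^r)\cap V_2$. Choose $j$ and $j'$ satisfying \eqref{goodcol} for $k$ and $l$. By the Cauchy--Schwarz inequality, the averages of $v_j-v_{j'}$ and $\mu_k-\mu_l$ over any $b$ nodes of $F$ differ by at most $4\eps$. Over $b$ nodes of $G_k^r\cap V_2$, the second average is at least $\gamma$. The set $S$ chosen for $(j,j')$ maximizes the first average, so
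\[
\mu_k(S)-\mu_l(S)\ge\gamma-8\eps>8\eps .
\]
This proves \eqref{allsep}.

\smallskip\noindent\emph{Step 3: most balls are anchors.}
For each steady $k$, choose $i_k\in G_k^r\cap V_4$. By \eqref{dD}, the ball $B_{i_k}$ contains $G_k^r\cap V_4$. Its size is therefore at least $b\vee(|G_{t,k}|/20)$. By \eqref{allsep}, the centers are more than $6\eps$ apart, so these balls are disjoint.

Let $Z$ be the union of $U_r$ and all communities that are not steady. More than half of each such community lies in $U_r$, so $|Z|\le2|U_r|$. Disjointness gives $B_{i_k}\setminus G_k^r\subset Z$. If $B_{i_k}$ is not an anchor for $k$, then
\[
|B_{i_k}\cap Z|>\eps|B_{i_k}|\ge\eps|G_{t,k}|/20 .
\]
Summing over the disjoint balls, we find that the steady communities without anchors have total size at most $20|Z|/\eps$. Adding those that are not steady gives at most $21|Z|/\eps\le42|U_r|/\eps$. The exceptional probabilities sum to less than $n^{-\tau-3}$.
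\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
Let $r_*\le r_1$ be the largest power of two with $(r_*-1)s\le\eps m/100$. By \eqref{r0}, $r_*\ge r_0$. We verify \eqref{roundcond} for $r=r_1,\dots,r_*$, assuming that the earlier rounds succeeded.

Let $r=r_1$. If $\al r_1<L$, then $r_1>T/8$, so $\al T<8L\le C\log n$. The condition $\al\ge C\acomp$ then forces $\al Tm^2\ge Cn$. Hence $\al r_1m^2\ge Cn/8\ge C_1N$.

Let $r_*\le r<r_1$. The preceding round gives $w\le42|U_{2r}|/\eps\le168rs/\eps$, so
\[
N\le M+170rs/\eps .
\]
Maximality of $r_*$ implies $r_*\ge1\vee\eps m/(200s)\ge\eps\ell/200$. Since $r<r_1$, we have $\al r<L$, and so $\al\ell<200L/\eps\le C\log n$. The condition $\al\ge C\acomp$ now forces $\al\ell m^2\ge C(M+s)$. Using $r\ge\eps\ell/200$ and $\ell s\le M+s$, respectively, we obtain
\[
\al rm^2\ge C\eps M/200\qquad\text{and}\qquad\al rm^2\ge Crs .
\]
For large $C$ these inequalities give \eqref{roundcond}.

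By Lemma~\ref{lem:round}, all these rounds succeed with probability at least $1-n^{-\tau-2}$. After round $r_*$, the communities without anchors have total size at most $84(r_*-1)s/\eps<m$. Hence there are none. The anchors found in this round are also $r_0$-anchors, and they remain in the dictionary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Combine the bound for the coloring, Lemma~\ref{lem:final}, and Lemma~\ref{lem:exh} or~\ref{lem:multi}. The total failure probability is at most $2n^{-\tau-1}+15n^{-\tau-2}\le n^{-\tau}$. Outside this event, $\widehat K=K$ and
\[
R_t\le|U_{r_0}|/m\le2(r_0-1)s/m .
\]
If $\al m\ge L$, then $r_0=1$ and $R_t=0$. Otherwise $r_0<2L/(\al m)$ and $\ell\le m/s$, which give both inequalities in \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}]
Split the nodes into $K=\lfloor n/(2m)\rfloor$ home classes with sizes in $[2m,3m]$. Take $H_u=(\one\one^\top+I)/4$. Fix an integer $1\le q\le m$. Outside the first class, choose $q$ disjoint groups of $g=\lfloor n/m\rfloor-3$ nodes each. Note that $g\ge17$ and $\log g\ge\Lambda/2$.

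Independently for each $a\in[q]$, draw a uniform node $\xi_a$ from group $a$. This node belongs to class $1$ at the times $u$ with $|u-t|<\lceil a/s\rceil$, or at all times if $s=0$. In all other cases nodes stay in their home classes. At most $s$ nodes move at each step, and all sizes lie in $[m,4m]$. Hence A1--A3 hold. Each visit lasts at most $w=T\wedge2\lceil q/s\rceil$ steps.

Compare the law of the data given $\xi$ with the law in which nobody moves. At each time, a visitor changes at most $7m$ edge probabilities between $\al/4$ and $\al/2$. Each change contributes at most $\al/2$ to the Kullback--Leibler divergence. As the $\xi_a$ are independent, the mutual informations with the data $A$ satisfy
\[
\sum_aI(\xi_a;A)\le I(\xi;A)\le4\al mqw .
\]
Suppose $32\al mw\le\Lambda$. By Fano's inequality, any estimator $\widehat\xi$ then satisfies
\[
\EE|\{a:\widehat\xi_a\ne\xi_a\}|\ge q\Big(1-\frac{4\al mw+\log2}{\log g}\Big)\ge\frac q2 .
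\]

Given an estimated partition, let $\widehat G$ be the class with the largest overlap with home class $1$. Let $\widehat\xi_a$ be a node of group $a$, chosen in $\widehat G$ if possible. If $R_t<1/4$, the class matched with $G_{t,1}$ contains more than half of home class $1$, so it equals $\widehat G$. Every group with $\widehat\xi_a\ne\xi_a$ meets $\widehat G\triangle G_{t,1}$, so there are at most $4mR_t$ errors. If $R_t\ge1/4$, the same bound holds because $q\le m$. Therefore $R^*\ge q/(8m)$.

For (a), take $q=m$ and use $w\le4\ell$. For (b), we may assume $s\ge1$, and we take $q=m\wedge s\lfloor\Lambda/(64\al m)\rfloor$. In both cases $32\al mw\le\Lambda$, and the stated bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\emph{Step 1: the memberships.}
Let $V_0=[N]$ and $\rho=1/\lfloor N/(2m)\rfloor$, with $N$ specified below. All draws of labels are independent.
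\begin{itemize}
\item Under (a), take $N=\lfloor n/2\rfloor$. Each hidden node draws a uniform label from $1/\rho$ classes and keeps it.
\item Under (b) with $s>M$, take $N=\lfloor s/2\rfloor$. Each hidden node draws a new uniform label from $1/\rho$ classes at every step.
\item Under (b) with $s\le M$, take $N=\lfloor M/2\rfloor$ and $p=\lceil20m/s\rceil$. There are two hidden classes, $0$ and $1$. Node $i$ draws a Bernoulli$(\rho)$ label at time $1$, and again at each later time $u\equiv i\pmod p$.
\end{itemize}
In all cases $10m\le N\le n/2$, $\rho\le1/5$ and $2m\le\rho N\le2.4m$. The other nodes form fixed classes with sizes in $[m,2m]$.

By Chernoff's bound, a Binomial$(N,\rho)$ variable lies in $[m,5m]$ except with probability $2e^{-m/4}$. Assumption A2 is automatic in the first two cases. In the third, $p\le N$, and the number of switches at a step is a sum of independent Bernoulli variables with mean at most $2\rho\lceil N/p\rceil\le s/2$. It exceeds $s$ with probability at most $e^{-s/6}$. For large $C_2$, a union bound gives A2 and A3 with probability at least $1-1/n$.

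Each drawn label is used for at most $\nu$ steps, where $\nu$ equals $T$, $1$ and $p\wedge T\le21\ell$ in the three cases. The hypotheses imply
\begin{equation}\label{small}
\al\nu N\rho^2\le700c,\qquad\al\nu D^8\le21c .
\end{equation}

\smallskip\noindent\emph{Step 2: the connectivity matrix.}
Put $h(k,l)=\mathbb I(k=l)-\rho$ for uniform labels, and $h(k,l)=(k-\rho)(l-\rho)$ for Bernoulli labels. In both cases $h$ has mean zero in each argument. Let $H$ be block diagonal, equal to $(1+h(k,l))/4$ on the hidden classes and to the identity on the others.

The hidden block has entries in $[1/5,1/2]$. For uniform labels its smallest eigenvalue is $1/4$. For Bernoulli labels it has determinant $1/16$ and trace at most $3/4$, so its smallest eigenvalue is at least $1/12$. Thus A1 holds. A direct computation gives
\begin{equation}\label{advh}
\EE\big[f\,h(z_t(i),z_t(j))\big]=\omega\Adv(f),
\end{equation}
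where $\omega=\rho(1-\rho)$ for uniform labels and $\omega=2\rho^2(1-\rho)^2$ for Bernoulli labels. Edges not contained in $V_0$ are independent of the hidden part. By Jensen's inequality we may assume that $f$ does not depend on them.

\smallskip\noindent\emph{Step 3: reduction to cumulants.}
Form a multigraph whose vertices are the independent draws of labels. Each observation $e=(\{i',j'\},u)$ in $V_0$ is an edge joining the draws used by $i'$ and $j'$ at time $u$. Degrees are at most $N\nu$ and multiplicities are at most $\nu$. Add an extra edge $e_0$ joining the draws used by $i$ and $j$ at time $t$.

Let $h_e$ be the value of $h$ at the ends of $e$. For an observation $e$, put
\[
p_e=\frac\al4(1+h_e),\qquad X_e=A_e-\frac\al4,\qquad\psi_e=\frac{A_e-p_e}{p_e(1-p_e)} .
\]
A set in the subscript denotes a product over that set. Given the labels, the observations are independent, and
\[
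\EE[X_e\mid z]=\tfrac\al4h_e,\quad\EE[\psi_e\mid z]=0,\quad\EE[X_e\psi_e\mid z]=1,\quad\EE[\psi_e^2\mid z]\le10/\al .
\]
For a set $S$ of observations, let $S^+=S\cup\{e_0\}$, and let $\kappa(S)$ be the joint cumulant of $(h_e)_{e\in S^+}$. The moment--cumulant recursion reads
\[
\EE[h_{e_0}h_S]=\sum_{S'\subset S}\kappa(S')\,\EE h_{S\setminus S'} .
\]
Define $\Psi=\sum_{|S|\le D}(\al/4)^{|S|}\kappa(S)\psi_S$. The recursion shows that $\EE[\Psi X_S]=\EE[h_{e_0}X_S]$ whenever $|S|\le D$. These $X_S$ span the polynomials of degree at most $D$, so $\EE[fh_{e_0}]=\EE[f\Psi]$. The $\psi_S$ are orthogonal, and therefore
\begin{equation}\label{dual}
(\EE[fh_{e_0}])^2\le\EE f^2\cdot\EE\Psi^2\le\EE f^2\sum_{|S|\le D}\al^{|S|}\kappa(S)^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: bounding the cumulants.}
We use the formula
\[
\kappa(S)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\EE h_B,
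\]
where $\pi$ runs over partitions of $S^+$. A cumulant of two independent families vanishes, so $\kappa(S)=0$ if $S^+$ is disconnected. Moreover, $\EE h_B=0$ if $B$ has a vertex of degree one. We may thus assume that $S^+$ is connected with minimum degree at least two. Let it have $v\ge2$ vertices and $v-1+\chi$ edges. Then $\chi\ge1$ and $|S|=v-2+\chi$.

In a contributing partition, the two edges at any vertex of degree two belong to the same block. This ties the edges into threads. If $\chi=1$, then $S^+$ is a cycle and there is one thread. Otherwise the number of threads is
\[
\frac12\sum_{x:\deg x\ge3}\deg x\le\frac32\sum_x(\deg x-2)=3(\chi-1).
\]
Hence the sum of $(|\pi|-1)!$ over contributing partitions is at most $(3\chi)^{3\chi}$.

Let $\rk B$ be the number of vertices of $B$ minus the number of its components. For uniform labels, expanding the product gives
\[
|\EE h_B|\le\sum_{B'\subset B}\rho^{\rk B'+|B\setminus B'|}\le2^{|B|}\rho^{\rk B}.
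\]
Since $\sum_{B\in\pi}\rk B\ge v-1$, the product over blocks is at most $2^{v-1+\chi}\rho^{v-1}$. For Bernoulli labels, $\EE h_B$ factorizes over the vertices of $B$, and each factor has modulus at most $\rho$. The product over blocks is then at most $\rho^v$. In both cases,
\begin{equation}\label{kappa}
|\kappa(S)|\le\omega\,2^{v+\chi}\rho^{v-2}(3\chi)^{3\chi}.
\end{equation}

\smallskip\noindent\emph{Step 5: summation.}
Choose a spanning tree of $S^+$ containing $e_0$, and contract $e_0$. This gives a rooted tree with $v-2$ edges. There are at most $4^{v-2}$ plane shapes, and at most $2N\nu$ choices for each successive edge. The remaining $\chi$ edges can be chosen in at most $(v^2\nu)^\chi$ ways. Also $v\le2D$ and $\chi\le D$. By \eqref{kappa},
\[
\sum_{|S|\le D}\al^{|S|}\kappa(S)^2\le16\,\omega^2\sum_{v\ge2}(32\,\al\nu N\rho^2)^{v-2}\sum_{\chi\ge1}(16\cdot3^6\,\al\nu D^8)^\chi .
\]
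By \eqref{small}, this is at most $\eta^2\omega^2$ when $c$ is small enough. The theorem follows from \eqref{advh} and \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The positive statements are Theorem~\ref{th:upper}. The negative statement in (a) follows from Theorem~\ref{th:stat}(a), because $\Lambda\ge\delta\log n$. For (b), both $n/m^2$ and $(M+s)/m^2$ are at most $2n^{-2\delta}\le D^{-8}$. If $\al\le c\acomp$, then $\al$ is at most $3c$ times one of the three terms of $\acomp$. Apply Theorem~\ref{th:stat}(a), Theorem~\ref{th:low}(b) or Theorem~\ref{th:low}(a), respectively.
\end{proof}

\subsection{Proof of the supplementary lemma}\label{sec:supp}

We use two known results. The first is Talagrand's inequality in the form given by Bousquet \cite{Bo}. Let $X=\sum_e\xi_e$ be a sum of independent centered vectors in a finite-dimensional normed space, with $\|\xi_e\|\le1$. Let $\sigma^2=\sup_\varphi\sum_e\EE\varphi(\xi_e)^2$, where $\varphi$ runs over linear functionals of norm one. Then, for $x>0$,
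\begin{equation}\label{tal}
\Pr\{\|X\|>2\EE\|X\|+\sigma\sqrt{2x}+2x\}\le e^{-x}.
\end{equation}
The second is Seginer's theorem \cite{Se}. For a square matrix $Z$ with i.i.d.\ centered entries, $\EE\|Z\|$ is at most an absolute constant times the expected largest Euclidean norm of a row.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The comparison with an i.i.d.\ matrix follows \cite{HWX}. Let $X$ be the matrix in the lemma, and let $\theta_{iju}$ be independent random signs. Symmetrization gives
\[
\EE\|X\|\le4\,\EE\Big\|\sum_{u\in W_r}\ \sum_{i<j,\ i,j\in F}\theta_{iju}A_u(i,j)\,e_ie_j^\top\Big\| ,
\]
where $e_i$ are the coordinate vectors. Identify $F$ with a subset of $[N]$. Couple the variables in this sum with i.i.d.\ Bernoulli$(\al)$ variables $\beta_{iju}$, $i,j\in[N]$, so that $A_u(i,j)\le\beta_{iju}$. By Jensen's inequality, adding terms with independent signs cannot decrease the expected norm. Thus $\EE\|X\|\le4\EE\|Z\|$, where $Z(i,j)=\sum_u\theta_{iju}\beta_{iju}$.

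Each row of $Z$ has expected norm at most $\sqrt{N\al r}$ and satisfies \eqref{tal} with $\sigma^2=\al r$. A union bound over the rows, integration of the tail and Seginer's theorem yield
\[
\EE\|X\|\lesssim\sqrt{N\al r}+\sqrt{\al r\log n}+\log n .
\]
Finally, apply \eqref{tal} to $X$ in the spectral norm with $x=(\tau+10)\log n$. Here $\sigma^2\le2\al r$, because $\sum_{i<j}(y_iy'_j+y_jy'_i)^2\le2$ for unit vectors $y,y'$. Since $\log n\le N$, the lemma follows.
\end{proof}

\end{document}
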